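# Predicting the Greedy Heuristics for Minimum Congestion Spanning Trees

Claude

*Autonomous unpublished manuscript*

Given a weighted graph with $n$ vertices and $m$ edges and a positive integer $k$, the greedy heuristics of Werneck and Setubal choose $k$ spanning trees under a convex congestion cost, in time linear in $k$. The optimal cost can be computed in time polynomial in $\log k$ and the size of the weighted graph. We ask whether the same is true of the greedy cost, with ties broken by a fixed order of the edges. For quadratic costs and $k$ written in binary, we show that deciding whether the greedy solution is optimal is PSPACE-complete, even on simple series-parallel graphs with weights in $\{1,\dots,n\}$. Under the Strong Exponential Time Hypothesis, the linear dependence on $k$ cannot be reduced to $k^{1-\varepsilon}$ times a polynomial in the input size. In contrast, if all edges have the same strictly convex cost function, then after $6m^6$ steps each tree is the image of the previous one under a fixed permutation of the edges. The greedy edge loads are then computable in polynomial time. This algorithm extends to quadratic costs with a bounded number of distinct, polynomially bounded, positive integer weights.

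## 1. INTRODUCTION

This paper is about the effort needed to find out what a greedy heuristic will do. Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges, possibly parallel. In the *minimum congestion $k$-spanning trees problem* of Werneck and Setubal [2000], one must choose $k$ spanning trees minimizing $\sum_e W_e(i_e)$. Here the *load* $i_e$ is the number of trees containing $e$, and $W_e$ is convex with $W_e(0)=0$. Our main example is their penalty $\Gamma$, for which $W_e(i)=w(e)i^2$. Weights $w(e)$ are positive integers.

The $i$-th use of $e$ has *incremental cost* $c(e,i)=W_e(i)-W_e(i-1)$. We assume throughout that $c(e,i)$ is strictly increasing in $i$ and does not depend on $k$. Their Heuristic A builds trees $T_1,T_2,\dots$ in turn. If $x_t$ is the load vector of the first $t$ trees, then $T_{t+1}$ is a minimum spanning tree for the costs $c(e,x_t(e)+1)$. Edges are numbered in the input, and ties go to the smaller number.

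Their Heuristic B grows all $k$ trees together. When it scans the forests in a fixed order and incremental costs are distinct, it returns the same trees as A [Werneck and Setubal 2000, Theorem 4]. Our tie-breaking rule amounts to a small perturbation of the costs, so we may speak of *the greedy solution*.

Both heuristics take time linear in $k$, and they were proposed as fast alternatives to an exact algorithm that is quadratic in $k$. However, if only the loads and the cost are wanted, the exact problem is much easier for large $k$. The feasible load vectors are the integer bases of the polymatroid whose rank function is $k$ times that of $G$ [Edmonds 1965]. A separable convex function can be minimized over these bases with a number of operations polynomial in $m$ and $\log k$ [Hochbaum 1994].

There is reason to hope for a similar speedup of the heuristics. The $k$ forests of Heuristic B induce at most $n$ different vertex partitions at any moment [Werneck and Setubal 2000, Theorem 3], so its state has a short description. We therefore ask:

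> Given a weighted graph and an integer $k$ in binary, can the loads and the cost of the greedy solution be computed in polynomial time? Can we at least tell whether that solution is optimal?

We have not found this question in the literature. With identical cost functions, Heuristic A is the *greedy tree packing* used in minimum cut algorithms. For that process $x_k/k$ converges to a vector of ideal loads [Thorup 2007; Harb et al. 2023], and Arkhipov and Kolmogorov [2025] showed that Thorup's rate of convergence is nearly tight. These results approximate $x_k$ but do not determine it. The closest exact results concern other processes. Chalopin et al. [2014] showed that parallel rotor-router walks become periodic after polynomially many steps and can be predicted in polynomial time. Predicting the simplex method is PSPACE-complete for certain pivot rules [Adler et al. 2014; Fearnley and Savani 2015].

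We show that both kinds of behavior occur for the greedy heuristics, depending on the weights. Section 3 proves that, under $\Gamma$, predicting the heuristics is harder than solving the problem exactly, unless P = PSPACE. Section 4 gives a polynomial algorithm for identical cost functions and extends it to $\Gamma$ with few small weights. Table 1 collects the results. In it, $|I|$ is the input size and SETH is the Strong Exponential Time Hypothesis.

Table 1. Computing the greedy loads, with $k$ in binary and a fixed tie-breaking order.

| instances | result |
|---|---|
| $\Gamma$, series-parallel, weights in $\{1,\dots,n\}$ | PSPACE-hard |
| $\Gamma$, series-parallel, weights in binary, no ties | PSPACE-hard |
| either class above, assuming SETH | no $k^{1-\varepsilon}\lvert I\rvert^{O(1)}$ algorithm |
| identical strictly convex costs | time polynomial in $m$ and $\log k$ |
| $\Gamma$, weights with least common multiple $L$ | time polynomial in $m$, $L$, and $\log k$ |

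## 2. THE STREAM OF COPIES

Call the pair $(e,i)$ the $i$-th *copy* of $e$. It has the same ends as $e$ and costs $c(e,i)$. Under $\Gamma$,
$$c(e,i)=(2i-1)\,w(e),$$
so the copies of $e$ cost the odd multiples of $w(e)$. A solution with loads $i_e$ *uses* the first $i_e$ copies of each edge $e$, and its cost is the total cost of those copies.

The *stream* is the list of all copies sorted by cost, with ties broken by edge number. Heuristic A repeatedly runs Kruskal's algorithm on the stream and deletes the copies it accepts. Indeed, only the first remaining copy of an edge can be accepted, since later copies are parallel to it.

## 3. A HARDNESS RESULT

In this section the penalty is $\Gamma$. We first make the heuristic simulate an automaton driven by divisibility tests. We then make such an automaton evaluate a quantified Boolean formula.

### 3.1 From Automata to Graphs

A *clocked automaton* consists of a finite set $Q$, a start state $q_0\in Q$, maps $f_0,\dots,f_s:Q\to Q$ given by tables, and odd positive integers $p_0=1,p_1,\dots,p_s$, each at most $|Q|/2$. In step $\nu=0,1,2,\dots$ it applies, in increasing order of $i$, every $f_i$ for which $p_i$ divides $2\nu+1$.

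LEMMA 1. *Given a clocked automaton and an integer $N\ge1$ in binary, one can construct in polynomial time a simple series-parallel graph with numbered edges and weights in $\{1,\dots,n\}$, an integer $k\le(8|Q|(s+1)+1)N$, and the optimal cost for $k$ trees. The greedy solution is optimal if and only if the automaton is in state $q_0$ after $N$ steps.*

PROOF. We build a multigraph $H$ and remove its parallel edges at the end.

*The construction.* The vertices of $H$ are a root $z$, a buffer $h$, the states $q\in Q$, and a duplicate $q'$ of each state. A spanning tree has $r=2|Q|+1$ edges. Let $S$ be the spanning star centered at $z$. For distinct $u,v\ne z$, let $S^{uv}=S-zv+uv$. The *move* $u\to v$ is the list of two trees $S^{uv},S$.

For $0\le i\le s$, *block* $i$ is the following list of moves:

- for each $q\in Q$ in turn, the moves $q\to h$ and $h\to f_i(q)'$;
- then, for each $q\in Q$ in turn, the moves $q'\to h$ and $h\to q$.

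Block 0 has one extra star at its front, the *initial star*. The blocks contain $g=8|Q|(s+1)+1$ trees in all. We give each of them its own edges, so $H$ has $gr$ edges. All edges of block $i$ have weight $p_i$.

Number the edges block by block and tree by tree, putting $uv$ first within each $S^{uv}$. There is one exception: the edge $e^*=zq_0$ of the initial star gets the last number of all.

*The stream.* There is one copy of cost $2\nu+1$ for each edge of each block $i$ with $p_i\mid 2\nu+1$. Among these, the copy of $e^*$ comes last. It is immediately followed by the copies of cost $2\nu+3$ of the other edges of the initial star, and together they form a star. The stream therefore splits into consecutive segments
$$S_1-e^*,\ S_2,\ S_3,\ \dots,$$
where each $S_j$ is a spanning tree. These trees run through the blocks in the order in which the automaton applies its maps. Every $S_j$ is a star $S$ or lies between two such stars.

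Let $k$ be the number of trees in the blocks belonging to steps $0,\dots,N-1$, counted with repetition. Then $N\le k\le gN$. Exactly $kr$ copies cost at most $2N-1$: those in the first $k$ segments, and the copy of $e^*$ in the star $S_{k+1}$. Call them *cheap*, and let $C$ be their total cost. Both $k$ and $C$ can be computed by counting and summing arithmetic progressions. The other members of $S_{k+1}$ cost $2N+1$.

*The optimum.* Every solution uses $kr$ copies, so it costs at least $C$. Let $b_j$ be the first edge on the path from $q_0$ to $z$ in $S_j$. Then $S_j-b_j+b_{j+1}$ is a spanning tree. Indeed, if $S_j$ is a star, deleting $b_j$ isolates $q_0$, and $b_{j+1}$ is incident to $q_0$. Otherwise $b_{j+1}=zq_0$, which joins the two components of $S_j-b_j$. For $j=1,\dots,k$ these trees use exactly the cheap copies. Hence the optimum is $C$.

*The greedy solution.* Put $a_1=e^*$, and let $a_{j+1}$ be the first member of $S_{j+1}$ that joins the two components of $S_j-a_j$. By induction, the stream remaining after $j-1$ trees is $S_j-a_j,S_{j+1},S_{j+2},\dots$, and
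$$T_j=S_j-a_j+a_{j+1}.$$
When $S_j$ is a star and $a_j=zv$, say that a *token* is at $v$. The token starts at $q_0$, and it stays in place when a star follows a star. Consider a move $u\to v$.

- If the token is at $o\notin\{u,v\}$, then $o$ is a leaf of both trees of the move. The edge $zo$ is selected in both, and the token stays at $o$.
- If the token is at $u$ or $v$, then $uv$ is selected in $S^{uv}$, because it comes first. Deleting it isolates $v$, so $zv$ is selected next and the token ends at $v$.

Block $i$ therefore takes a token at $q\in Q$ to $f_i(q)'$, and then to $f_i(q)$. It follows that $a_{k+1}=zq$, where $q$ is the state of the automaton after $N$ steps. The greedy solution uses the first $k$ segments and $a_{k+1}$. It costs $C$ if $q=q_0$, and $C+2$ otherwise.

*Removing parallel edges.* Obtain $G$ by subdividing each edge $e$ of $H$ into a *main* edge of weight $4g\,w(e)$ and an *auxiliary* edge of weight 1. Main edges keep their relative order. Apart from multiplicities, $H$ consists of the edge $zh$ and paths of length two from $z$ to $h$. Thus $G$ is simple and series-parallel. It has $n=gr+r+1$ vertices, and $4gp_i\le2g|Q|\le n$.

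In $H$, a copy of cost $\tau=2\nu+1$ lies in a segment of index at most $g(\nu+1)+1\le2g\tau$. If it is still unused when $T_j$ is built, then $j\le2g\tau$, and so $2j-1<4g\tau$. By induction on $j$, Kruskal's algorithm on $G$ first accepts all auxiliary edges, which form a forest and cost $2j-1$ each. It then proceeds as on $H$.

A solution on $G$ uses $k(n-1)$ of the copies $(e,i)$ with $i\le k$. Among these copies, exactly $kgr+kr=k(n-1)$ cost less than $4g(2N+1)$: all the auxiliary ones and the cheap main ones. Adding the auxiliary edges to the optimal trees of $H$ uses exactly this set. Hence the optimum on $G$ is $4gC+grk^2$. The greedy solution attains it if $q=q_0$, and exceeds it by $8g$ otherwise. □

### 3.2 Reading a Counter

A clocked automaton is too small to store a long counter, but it can learn the residues of one from its clocks. Recovering digits from residues is a standard technique; see, for example, Beame et al. [1986]. We include the version we need.

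LEMMA 2. *Fix $\beta\in\{2,5\}$ and a deterministic procedure of the following kind. It receives a formula $\varphi$ of length $\lambda$ on $d\le\lambda$ variables, a value $a\in\{1,\dots,5\}$, and read access to the $d$ base-$\beta$ digits of an integer $0\le u<\beta^d$. It returns $F_u(a)\in\{1,\dots,5\}$, using polynomial time and $O(\log\lambda)$ bits of working memory.*

*Then from $\varphi$ one can construct, in polynomial time, a clocked automaton and an integer $N\le\beta^d\lambda^{O(1)}$ with the following property. The automaton is in state $q_0$ after $N$ steps if and only if applying $F_0,F_1,\dots,F_{\beta^d-1}$, in this order, takes 1 to 1.*

PROOF. Let $p_1<\dots<p_s$ be the first $s=2d+1$ odd primes. Their product $P$ exceeds $2\beta^d$. Put $P_i=P/p_i$ and $u_i=uP_i^{-1}\bmod p_i$. By the Chinese remainder theorem,
$$\sum_i u_iP_i=u+\rho P$$
for an integer $0\le\rho<s$. Since $\sum_i u_i/p_i$ lies in $[\rho,\rho+1/2)$, we have
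$$\rho=\Big\lfloor\frac1{2s}\sum_i\big\lceil 2s\,u_i/p_i\big\rceil\Big\rfloor.$$

Precompute the inverses $P_i^{-1}\bmod p_i$. Also precompute the base-$\beta$ digits of $u_iP_i\bmod\beta^d$ and $-\rho P\bmod\beta^d$ for all possible values of $u_i$ and $\rho$. Any digit of $u$ can now be found by adding $s+1$ tabulated numbers column by column, with a carry of at most $s$. Thus the procedure can work from the residues $u\bmod p_i$, still in polynomial time and logarithmic working memory. Let $Y$ be its polynomial-size set of configurations, and let $y_a$ be the starting configuration for the value $a$.

We next fix the order in which residues are read. An *instruction for $p_i$* is a map $Y\times\mathbb Z_{p_i}\to Y$. Let $J_i$ be the instruction that performs the next step of the procedure if that step reads either no residue or the residue modulo $p_i$. Otherwise, or if the procedure has halted, $J_i$ does nothing. Repeat the list $J_1,\dots,J_s$ as many times as the time bound of the procedure. Append an instruction for $p_1$ that replaces a halting configuration with output $a$ by $y_a$. Finally, append idle instructions for $p_1$ until the length $\ell$ of the list is a power of two. Given the residues of $u$, this list takes $y_a$ to $y_{F_u(a)}$. Number its instructions from 0.

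Let $D$ be the least power of two with $D\ge p_s$, and put $M=\ell D$. The automaton has
$$Q=\{0,\dots,M-1\}\times Y,\qquad q_0=(M-1,y_1).$$
In particular $|Q|\ge2p_s$. The map $f_0$ adds 1 modulo $M$ to the first coordinate. To define $f_i(\kappa,y)$ for $i\ge1$, write $\kappa=jD+b$ with $0\le b<D$. If instruction $j$ is for $p_i$ and $b<p_i$, apply it to $y$ with the residue
$$-(2\kappa+1)(2M)^{-1}\bmod p_i.\tag{1}$$
Otherwise do nothing. The inverse exists because $M$ is a power of two.

In step $\nu=uM+\kappa$, the first coordinate equals $\kappa$ once $f_0$ has been applied. The map $f_i$ is applied exactly when $p_i\mid 2uM+2\kappa+1$, that is, when (1) equals $u\bmod p_i$. For fixed $u$ and $j$ this holds for exactly one $b<p_i$. Hence steps $uM,\dots,uM+M-1$ execute each instruction once, in order, and with the correct residue. Take $N=M\beta^d$. □

### 3.3 Evaluating Formulas

Only a five-valued register passes from one value of $u$ to the next. Cai and Furst [1991] showed, using the commutator construction of Barrington [1989], that such a register suffices for PSPACE. We follow their method, checking that each $F_u$ needs only logarithmic memory.

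THEOREM 1. *Under $\Gamma$, with $k$ in binary, it is PSPACE-complete to decide whether the greedy solution is optimal. Computing its cost or its loads is PSPACE-hard. Hardness holds for simple series-parallel graphs under either one of the following restrictions:*

*(a) the weights lie in $\{1,\dots,n\}$;*

*(b) the weights are written in binary, and the $mk$ costs $c(e,i)$ with $i\le k$ are pairwise distinct.*

PROOF. Heuristic A runs in polynomial space if we keep only the loads. A cheaper solution can be guessed one tree at a time in polynomial space. Membership follows, since PSPACE equals NPSPACE and is closed under complement.

For hardness, take a formula $\exists\xi_1\forall\xi_2\cdots\exists\xi_{d-1}\forall\xi_d\ \varphi$, with $d$ even and $\varphi$ in conjunctive normal form. Deciding its truth is PSPACE-complete [Stockmeyer and Meyer 1973]. For a binary string $\xi$ of length $d$, put $\mathrm{val}(\xi)=\varphi(\xi)$. For shorter strings, put
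$$\mathrm{val}(\xi)=\neg\big(\mathrm{val}(\xi0)\wedge\mathrm{val}(\xi1)\big).$$
The value of the empty string is the truth value of the quantified formula.

There are two 5-cycles on $\{1,\dots,5\}$ whose commutator is a 5-cycle [Barrington 1989], and all 5-cycles are conjugate. So for each 5-cycle $\gamma$ we can fix 5-cycles $\gamma_0$, $\gamma_1$, $\gamma_2=\gamma_0^{-1}$, and $\gamma_3=\gamma_1^{-1}$ such that $\gamma_0\gamma_1\gamma_2\gamma_3\gamma$ is the identity. Products are read from left to right.

Define a word $U(\xi,\gamma)$ of $5^{d-|\xi|}$ permutations as follows. If $|\xi|=d$, its only letter is $\gamma$ when $\varphi(\xi)$ holds, and the identity otherwise. If $|\xi|<d$, it consists of five parts of equal length:
$$U(\xi0,\gamma_0),\quad U(\xi1,\gamma_1),\quad U(\xi0,\gamma_2),\quad U(\xi1,\gamma_3),\quad(\gamma,\mathrm{id},\dots,\mathrm{id}).$$
By induction, its product is $\gamma$ if $\mathrm{val}(\xi)$ is true, and the identity otherwise. Indeed, the first four parts multiply to $\gamma^{-1}$ if both $\mathrm{val}(\xi0)$ and $\mathrm{val}(\xi1)$ are true, and they cancel in the other cases.

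Let $F_u$ be letter number $u$, counting from 0, of the word for the empty string and a fixed 5-cycle. To compute it, scan the base-5 digits of $u$ from the most significant one, keeping a current cycle $\gamma$. A digit $\delta<4$ replaces $\gamma$ by $\gamma_\delta$. At the first digit 4, return $\gamma$ if all later digits are zero, and the identity otherwise. If no digit is 4, evaluate $\varphi$ on the digits reduced modulo 2, and return $\gamma$ or the identity accordingly.

This takes logarithmic memory. The product of the $F_u$ fixes 1 exactly when the quantified formula is false. Lemmas 1 and 2 now prove hardness under (a).

For (b), take the instance just constructed and multiply the weight of edge number $j$ by $2kmn+j$. Before this change, the costs $c(e,i)$ with $i\le k$ are integers below $2kn$. Hence strict inequalities between them are preserved, and ties are resolved by edge number. The greedy trees and the set of the $k(n-1)$ cheapest such copies are therefore unchanged. That set is used by a feasible solution, so the greedy solution is optimal exactly when it uses that set, as before.

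In both cases the optimal cost is a sum of arithmetic progressions known to the reduction. The greedy cost, or the greedy loads, thus decide the formula. □

SETH [Impagliazzo and Paturi 2001] implies that, for every $\varepsilon>0$, satisfiability of formulas in conjunctive normal form with $d$ variables and length $\lambda$ cannot be decided in time $2^{(1-\varepsilon)d}\lambda^{O(1)}$. This gives a quantitative version of the theorem.

THEOREM 2. *Assume SETH, and let $0<\varepsilon<1$. Under $\Gamma$, no algorithm running in time $k^{1-\varepsilon}|I|^{O(1)}$ decides whether the greedy solution is optimal, or computes its cost or its loads. This holds for each of the two classes of instances in Theorem 1.*

PROOF. Apply Lemma 2 with $\beta=2$. Let $F_u(a)=2$ if the binary digits of $u$ satisfy $\varphi$, and $F_u(a)=a$ otherwise. Lemma 1 gives an instance of size $\lambda^{O(1)}$, with $k\le2^d\lambda^{O(1)}$ and known optimal cost. Its greedy solution is optimal exactly when $\varphi$ is unsatisfiable. Ties can be removed as above. □

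## 4. A FAST ALGORITHM FOR FEW WEIGHTS

The reduction uses many pairwise coprime clocks. We now show that prediction is easy without them. Until Section 4.4, all edges have the same strictly convex cost function, so comparing incremental costs is the same as comparing loads.

For $x\in\mathbb R^E$, let $T(x)$ be the minimum spanning tree for the weights $x$, with ties broken by edge number. We write $\chi_X$ for the incidence vector of a set $X$, $\mathbf 1$ for the all-ones vector, and $x(X)$ for $\sum_{e\in X}x(e)$. The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum, and norms are Euclidean. We will use the following property:
$$x\le x',\quad x(e)=x'(e),\quad e\in T(x)\quad\Longrightarrow\quad e\in T(x').\tag{2}$$
It holds because every edge that precedes $e$ under $x'$ also precedes it under $x$.

### 4.1 Bounding the Loads

Let $y$ be the point of minimum norm in the convex hull of the incidence vectors of spanning trees. This is the vector of ideal loads [Harb et al. 2023]. Minimality gives
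$$\langle y,\chi_T-y\rangle\ge0\quad\text{for every spanning tree }T.\tag{3}$$
The next proof uses an invariant of the kind familiar from the greedy carpool rule; see Coppersmith et al. [2011].

LEMMA 3. *For all $t$ and $e$, we have $|x_t(e)-t\,y(e)|\le m-1$.*

PROOF. Put $d_t=x_t-ty$. Its coordinates sum to zero, and each changes by at most 1 in a step. Suppose that a nonempty proper subset $X\subset E$ satisfies
$$\eta:=\min_{e\in X}d_t(e)-\max_{e\notin X}d_t(e)>0.$$
We claim that $d_{t+1}(X)\le d_t(X)$.

Let $\theta=\max_{e\notin X}d_t(e)$ and $u=ty+\theta\mathbf 1+\eta\chi_X$. The vector $v=x_t\vee u$ agrees with $x_t$ on $X$ and with $u$ elsewhere. By (2), $T(v)$ contains both $T(x_t)\cap X$ and $T(u)\setminus X$. Since spanning trees have equal size,
$$|T(x_t)\cap X|\le|T(v)\cap X|\le|T(u)\cap X|.$$
By the minimality of $T(u)$ and by (3),
$$0\ge\langle u,\chi_{T(u)}-y\rangle\ge\eta\big(|T(u)\cap X|-y(X)\big).$$
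Thus $|T_{t+1}\cap X|\le y(X)$, which is the claim.

Let $D_j(t)$ be the sum of the $j$ largest coordinates of $d_t$. We show by induction on $t$ that $D_j(t)\le j(m-j)$ for $0\le j\le m$. This is clear for $t=0$. Put $\alpha_j=D_j(t+1)-j(m-j)$, so that $\alpha_0=\alpha_m=0$.

If some $\alpha_j$ is positive, take the smallest $j$ that maximizes it. Then $2\alpha_j-\alpha_{j-1}-\alpha_{j+1}>0$. This says that the $j$-th and $(j+1)$-th largest coordinates of $d_{t+1}$ differ by more than 2. The set $X$ of the $j$ largest coordinates therefore satisfies the hypothesis of the claim at time $t$. Hence $D_j(t+1)\le d_t(X)\le j(m-j)$, a contradiction.

The cases $j=1$ and $j=m-1$ give the lemma. □

### 4.2 Regular Maps

Call a map $\Lambda:\mathbb Z^\mu\to\mathbb Z^\mu$ *regular* if it preserves the coordinatewise order, satisfies $\Lambda(x+\mathbf 1)=\Lambda x+\mathbf 1$, and increases the sum of the coordinates by a constant. The greedy step $x\mapsto x+\chi_{T(x)}$ is regular. Order preservation follows from (2) in coordinates where the two vectors agree, and from integrality in the others.

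Arkhipov and Kolmogorov [2025] observed that the greedy step does not increase $\ell_1$ distances. We need the Euclidean version, which follows from an argument of Crandall and Tartar [1980].

LEMMA 4. *A regular map satisfies $\|\Lambda x-\Lambda x'\|\le\|x-x'\|$.*

PROOF. Write $\delta^+=\max(\delta,0)$. Summing over coordinates, we have
$$\sum(\Lambda x-\Lambda x')^+\le\sum\big(\Lambda(x\vee x')-\Lambda x'\big)=\sum(x-x')^+.$$
Apply this to the pairs $(x,x'+j\mathbf 1)$ and $(x',x+j\mathbf 1)$ for all $j\ge0$. Then use the identity
$$\delta^2=\delta^++(-\delta)^++2\sum_{j\ge1}\big[(\delta-j)^++(-\delta-j)^+\big],$$
which holds for every integer $\delta$. □

The next lemma is the main step. Its plan, a quadratic potential together with a test of bounded length, follows Chalopin et al. [2014]. Lattice and median arguments for periodic points of nonexpansive maps appear in Nussbaum et al. [1998] and Feder [1995]. Testing membership in a lattice on pairs of coordinates goes back to Baker and Pixley [1975].

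LEMMA 5. *Let $\Lambda$ be regular on $\mathbb Z^\mu$ and let $z_t=\Lambda^tz_0$. Suppose that, for every $t$, any two coordinates of $z_t$ differ by at most $R$. Then there are a permutation matrix $\Pi$ and an integer vector $b$ such that $z_{t+1}=\Pi z_t+b$ for all $t\ge\mu^3(\mu+1)(R+1)^2$.*

PROOF. *Finding the permutation.* A *chain* is a list $v_0,\dots,v_\mu$ of integer vectors with $v_\mu=v_0+\mathbf 1$ whose consecutive differences are standard unit vectors. A regular map takes chains to chains. Iterate $\Lambda$ on a chain that starts at $z_0$. By hypothesis, only finitely many chains occur up to translation by multiples of $\mathbf 1$. We therefore reach a chain for which
$$\Lambda^Nv_j=v_j+\sigma\mathbf 1\qquad(0\le j\le\mu),$$
with integers $N\ge1$ and $\sigma$.

On the set $\Omega=\{\Lambda^tv_j:t\ge0,\ 0\le j\le\mu\}$, the map $\Lambda^N$ is a translation. By Lemma 4, $\Lambda$ must preserve all distances within $\Omega$. It therefore preserves inner products of differences of points of $\Omega$. Let $\Pi$ be the permutation matrix that takes each $v_j-v_{j-1}$ to $\Lambda v_j-\Lambda v_{j-1}$. For $v\in\Omega$ and $1\le j\le\mu$,
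$$\langle\Lambda v-\Lambda v_0,\ \Pi(v_j-v_{j-1})\rangle=\langle v-v_0,\ v_j-v_{j-1}\rangle.$$
Thus on $\Omega$ the map $\Lambda$ agrees with $Ax=\Pi x+b$, where $b=\Lambda v_0-\Pi v_0$.

*There are few exceptions.* Call $t$ *exceptional* if $z_{t+1}\ne Az_t$. Both $\Lambda$ and $A$ commute with translation by $\mathbf 1$. Translating the orbit and the chain separately, we may assume that $z_0$ and $v_0$ each have minimum coordinate 0. The integer
$$\Psi_t=\sum_{j=0}^{\mu}\|z_t-\Lambda^tv_j\|^2$$
then satisfies $\Psi_0\le\mu(\mu+1)(R+1)^2$.

By Lemma 4, no term of this sum increases with $t$. If $\Psi_{t+1}=\Psi_t$, then $z_{t+1}$ and $Az_t$ have the same distance to each point $\Lambda^{t+1}v_j=A\Lambda^tv_j$. These $\mu+1$ points are affinely independent, so $z_{t+1}=Az_t$. Hence there are at most $\Psi_0$ exceptional times.

*Exceptions cannot be far apart.* Let $K=\{x\in\mathbb Z^\mu:\Lambda x=Ax\}$. For $x,x'\in K$ we have
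$$\Lambda(x\vee x')\ge Ax\vee Ax'=A(x\vee x').$$
Both sides have the same coordinate sum, so they are equal. Thus $K$ is closed under $\vee$, and similarly under $\wedge$. It is also closed under translation by $\pm\mathbf 1$.

Suppose that none of the times $t,\dots,t+\mu^2-1$ is exceptional. Then $A^jz_t\in K$ for $0\le j<\mu^2$. Let $\ell_e$ be the length of the cycle of $\Pi$ through coordinate $e$. The map $A^{\ell_e}$ adds a constant to coordinate $e$. Since $A^Nv_0=v_0+\sigma\mathbf 1$, this constant is $\ell_e\sigma/N$. Hence $A^{\ell_e\ell_f}$ adds the same integer to coordinates $e$ and $f$, and $\ell_e\ell_f\le\mu^2$.

Fix any $j\ge0$. Reducing $j$ modulo $\ell_e\ell_f$ and translating, we obtain for each pair $e,f$ a point $u^{ef}\in K$ that agrees with $A^jz_t$ in coordinates $e$ and $f$. The vector $\bigwedge_fu^{ef}$ is at most $A^jz_t$ and agrees with it in coordinate $e$. Therefore
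$$A^jz_t=\bigvee_e\bigwedge_fu^{ef}\in K.$$
By induction $z_{t+j}=A^jz_t$ for all $j$, and no later time is exceptional.

It follows that the $i$-th exceptional time, if it exists, is less than $i\mu^2$. All exceptional times are thus less than $\mu^2\Psi_0$. □

### 4.3 Skipping Ahead

THEOREM 3. *Suppose that all edges have the same strictly convex cost function. Then there is a permutation $\pi$ of $E$ such that $T_{t+1}=\pi(T_t)$ for every $t>6m^6$. The tree $T_k$ and the loads $x_k$ can be computed in time polynomial in $m$ and $\log k$.*

PROOF. Partition $E$ into classes $E_1,E_2,\dots$ on which $y$ is constant, in increasing order of value. By (3), $y$ is a convex combination of minimum spanning trees for the weights $y$. All these trees have the same number of edges in $E_i$. So the value of $y$ on $E_i$ is an integer divided by $|E_i|$, and distinct values differ by at least $1/m^2$.

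By Lemma 3, for $t\ge2m^3$ every load in $E_i$ is smaller than every load in $E_{i+1}$. From then on, Kruskal's algorithm chooses within $E_i$ a minimum spanning forest of a fixed graph, obtained by contracting the earlier classes and deleting the later ones. The loads in each class thus evolve under a regular map of their own.

Lemma 3 lets us apply Lemma 5 to each class, with $\mu\le m$ and $R=2m-2$. Note that $m^3(m+1)(2m-1)^2\le4m^6$. Putting the classes together, we obtain $\Pi$ and $b$ with $x_{t+1}=\Pi x_t+b$ for all $t\ge2m^3+4m^6$. Subtracting consecutive equations gives $\chi_{T_{t+1}}=\Pi\chi_{T_t}$ for $t>6m^6$.

The algorithm does not need to know $\pi$. It runs the heuristic for $6m^6+2m$ steps, stopping earlier if it reaches $k$. For each edge $e$, the sequence $\chi_{T_t}(e)$ with $t>6m^6$ has some period $\ell_e\le m$. Find any period $\ell\le m$ of its first $2m$ terms. The sequence agrees with its shift by $\ell$ in at least $\ell_e$ consecutive positions, so $\ell$ is a period of the whole sequence. One division with remainder per edge now gives $T_k$ and $x_k$. □

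It would not suffice to wait for the whole sequence of trees to repeat. On a cycle, the heuristic omits the edges in rotation. If cycles of distinct prime lengths share one vertex, the period is the product of those primes, which can be superpolynomial in $m$.

### 4.4 Unequal Weights

COROLLARY 1. *Under $\Gamma$, let $L$ be the least common multiple of the weights. The tree $T_k$, the loads $x_k$, and the greedy cost can be computed in time polynomial in $m$, $L$, and $\log k$.*

PROOF. Exactly $L/w(e)$ copies of $e$ cost less than $2L$, and $c(e,i+L/w(e))=c(e,i)+2L$. As a sequence of edges, the stream therefore repeats its first $m'=\sum_eL/w(e)\le mL$ entries forever.

Form a multigraph with one edge of weight 1 for each of these entries, numbered in stream order. Its stream is the same sequence of vertex pairs. By Section 2, the heuristic selects the same positions in both streams. Apply Theorem 3 to this multigraph, and add up the loads that belong to each original edge. □

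If the weights are polynomially bounded and take a bounded number of values, then $L$ is polynomially bounded. So the unbounded number of distinct weights in Theorem 1(a) is necessary, unless P = PSPACE.

## 5. FINAL REMARKS

Under $\Gamma$, the running time of the heuristics has essentially the best possible dependence on $k$, assuming SETH, although the optimal loads can be found in time polynomial in $\log k$. This is a statement about the exact output of the heuristics. In our hard instances the greedy cost is very close to the optimum, so the result is consistent with the good solution quality that Werneck and Setubal observed.

Several questions remain. The bound $6m^6$ is too large to be practical, and we do not know the true length of the transient. Our reduction relies on the arithmetic progressions produced by $\Gamma$. It does not cover other powers, or the $k$-dependent penalty $\Phi$ that Werneck and Setubal also tested. Finally, is prediction easy when there are only two distinct weights, both written in binary?
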